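# Subconvex Sets and the Uniqueness of the Limiting Subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penot asked when two notions of subconvexity of a set at a point coincide, one defined by the subdifferential of the distance function and the other by the cone it generates. We answer this question for all trustworthy subdifferentials satisfying his axioms on locally Lipschitzian functions. Coincidence holds exactly when no graph of a Lipschitzian map has a nonzero horizontal normal. It forces the spaces to be Asplund, and to be finite dimensional if the exact sum rule holds. This leads to a uniqueness theorem for subdifferentials that satisfy the axioms, the exact sum rule and the product rule for separable sums. Among them, the limiting subdifferential on finite dimensional spaces is the only one for which the two notions coincide. It is also the only one whose metric normal cones have closed graphs, and the only one whose critical points are invariant under bi-Lipschitz changes of variables.

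*Keywords:* Asplund space, axiomatic subdifferential, limiting subdifferential, normal cone, slope, subconvexity.

*2020 Mathematics Subject Classification:* 49J52, 49J53, 46B20.

## 1. Introduction

Axiomatic descriptions of subdifferentials record what the constructions of Fréchet, Mordukhovich, Ioffe and Clarke have in common. In [19], Penot examined how much his axioms [18] can prove about a notion that visibly depends on the construction. That notion is subconvexity, which asks that normals make an almost obtuse angle with secants near a given point. It contains subsmoothness [1], [21] and super-regularity [14] as special cases.

The inequality can be imposed on the elements of $\partial d_E(x)$ or, in homogeneous form, on the cone they generate. The first open question of [19] is when these versions coincide. They do for the Fréchet subdifferential. They do not for the Clarke subdifferential, even in the plane (see [19, Example 2.3] and [21]).

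We show that this question leads to a characterization of the limiting subdifferential. We use only a part of Penot's axioms, restricted to locally Lipschitzian functions and listed in the appendix. The most important is his rule (A5) for marginal functions. Some results also require the *product rule* (P): the subdifferential of $f_1(x_1)+f_2(x_2)$ is the product of the subdifferentials. The Fréchet, limiting and Clarke subdifferentials satisfy all these conditions in finite dimensions. Our results are as follows.

- For a trustworthy subdifferential, the two versions of subconvexity coincide if and only if graphs of Lipschitzian maps have no nonzero horizontal normals. Under (P), this happens exactly when the spaces are Asplund and $\partial$ lies between the Fréchet subdifferential and the norm closure of its graph (Corollary 5.4).
- As soon as the class of spaces has an infinite dimensional member, coincidence is incompatible with the exact sum rule (Theorem 5.3 and Corollary 5.4).
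- Under (P) and the exact sum rule, the limiting subdifferential in finite dimensions is characterized by each of three properties: coincidence, closedness of the graphs of the metric normal cones, and bi-Lipschitz invariance of critical points (Theorem 6.2).

The classical extremal property of the limiting subdifferential is *minimality* among closed subdifferentials with a sum rule, due to Ioffe [10, Thm. 9]; see also [15] and, for a recent lower bound of this type, [23]. Minimality leaves room for larger constructions, such as Clarke's or Vichery's homological subdifferential [22]. The closest uniqueness theorem we know is also Ioffe's [11], [12]: on the class of all Banach spaces, the approximate $G$-subdifferential is the only one that is trustworthy, robust, geometrically consistent and tight. Tightness is a fuzzy subdifferential inequality that we do not assume. Here the upper bound on $\partial$ is derived from a qualitative property of normal cones. Likewise, the familiar characterizations of Asplund spaces in [8], [15] concern specific constructions, whereas ours covers every model of the axioms.

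The difficulty is to turn one superfluous subgradient of one arbitrary function into a horizontal normal to a Lipschitzian graph. We do so by parametrizing all the sublevel sets of the function by a single Lipschitzian map. This can fail because the sublevel sets are disconnected, as for $-|x|$. We show that it succeeds for a separable sum of sufficiently many functions whose slopes are bounded below.

These parametrizations are related to the deformations defining the weak slope of Degiovanni and Marzocchi [5]. Their construction uses the nested-ball device of Kaufman [13], Bates [2] and Hajłasz and Tyson [9].

## 2. Subconvex sets

Throughout, $\partial$ is a subdifferential on a class $\mathcal X$ of Banach spaces in the sense of the appendix, and all spaces belong to $\mathcal X$. Products carry the max norm. Open and closed balls are written $B(x,r)$ and $B[x,r]$. Only germs matter, so functions and maps that are Lipschitzian around a point are taken to be globally Lipschitzian.

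The *metric normal cone* to a closed set $E$ at $x\in E$ is $N^m(E,x):=\mathbb R_+\partial d_E(x)$.

**Definition 2.1.** ([19], [16]) Let $E$ be closed and let $\bar x\in E$. Each condition below means that for every $\varepsilon>0$ there is $\delta>0$ such that the inequality holds for all $x,x'\in E\cap B(\bar x,\delta)$.

(a) $E$ is *$\partial$-metrically subconvex* at $\bar x$ if $\langle x^*,x'-x\rangle\le\varepsilon\|x'-x\|$ for all $x^*\in\partial d_E(x)$.

(b) $E$ is *$\partial$-m-subconvex* at $\bar x$ if $\langle x^*,x'-x\rangle\le\varepsilon\|x^*\|\,\|x'-x\|$ for all $x^*\in N^m(E,x)$.

(c) $E$ is *intrinsically approximately convex* at $\bar x$ if
$$d_E(x+t(x'-x))\le\varepsilon t\|x'-x\|\qquad\forall t\in[0,1].\tag{1}$$

Exchanging $x$ and $x'$ shows that (c) is equivalent to the definition in [16], which has the factor $t(1-t)$. Since $\partial d_E(x)\subset B_{X^*}$ by Lemma 7.2, (b) implies (a). We say that $\partial$ has the *coincidence property* if (a) implies (b) for every closed subset of every space of $\mathcal X$, at every point.

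The next proposition is essentially known ([16], [21]). We prove it for completeness.

**Proposition 2.2.** *If $E$ is intrinsically approximately convex at $\bar x$, then it is $\partial$-metrically subconvex at $\bar x$. The converse holds in Asplund spaces.*

**Proof.** Assume (1) on $E\cap B(\bar x,\delta)$ and fix $x,x'$ in this set. For $y$ near $x$ and small $t>0$, take $p\in E$ with $\|y-p\|\le d_E(y)+t^2$. Then
$$d_E(y+t(x'-x))-d_E(y)\le\varepsilon t\|x'-p\|+t\|p-x\|+t^2 .$$
So the Clarke derivative satisfies $d_E^\circ(x;x'-x)\le\varepsilon\|x'-x\|$, and Lemma 7.2 gives (a).

Conversely, assume (a) with constants $\varepsilon,\delta$. Since $N_F(E,p)\cap B_{X^*}=\partial_Fd_E(p)\subset\partial d_E(p)$, the inequality in (b) holds for Fréchet normals. Let $x,x'\in E\cap B(\bar x,\delta/6)$, put $\tau:=t\|x'-x\|$, and suppose $w:=x+t(x'-x)\notin E$. Ekeland's principle and the fuzzy sum rule [8], applied to $\iota_E+\|\cdot-w\|$, give $p\in E$ and $p^*\in N_F(E,p)$ with
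$$\|w-p\|\le2d_E(w)\le 2\tau,\qquad\|p^*\|\le2,\qquad\langle p^*,w-p\rangle\ge d_E(w)/2 .$$
Then $p\in B(\bar x,\delta)$ and
$$d_E(w)/2\le(1-t)\langle p^*,x-p\rangle+t\langle p^*,x'-p\rangle\le2\varepsilon(3\tau+4\tau).\qquad\square$$

The *slope* [4] of $f$ at $x$ is $|\nabla f|(x):=\limsup_{y\to x}(f(x)-f(y))_+/\|x-y\|$. We set
$$\partial_Sf(\bar x):=\{x^*:\ \exists\,x_n\to\bar x,\ |\nabla(f-x^*)|(x_n)\to0\}.$$
In an Asplund space, the fuzzy sum rule shows that $x^*\in\partial_Sf(\bar x)$ if and only if $(\bar x,x^*)$ is in the norm closure of the graph of $\partial_Ff$. In finite dimensions $\partial_S$ is therefore the limiting subdifferential $\partial_L$.

If $|\nabla f|\ge2c>0$ near $\bar x$, then for all $\xi$ near $\bar x$ and all small $s>0$,
$$\exists\,y\in B[\xi,s]:\qquad f(y)\le f(\xi)-cs.\tag{2}$$
Otherwise Ekeland's principle would give a point of $B(\xi,s)$ with slope at most $3c/2$.

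## 3. Horizontal normals and descent maps

**Definition 3.1.** We say that $\partial$ *has no horizontal normals* if, for every Lipschitzian map $\Phi:W\to Y$ with graph $G$, the relation $(w^*,0)\in N^m(G,(w,\Phi(w)))$ implies $w^*=0$.

**Proposition 3.2.** *Each of the following conditions implies that $\partial$ has no horizontal normals.*

(a) *Every closed set that is intrinsically approximately convex at a point is $\partial$-m-subconvex there.*

(b) *For every closed set $E$, the graph of $N^m(E,\cdot)$ is norm closed.*

(c) *For every Lipschitzian $f:X\to\mathbb R$ and every bi-Lipschitz bijection $H:X\to X$, one has $0\in\partial(f\circ H)(x)$ if and only if $0\in\partial f(H(x))$.*

**Proof.** Suppose $\Phi$ has Lipschitz rate $\Lambda$, $\Phi(0)=0$, and $(w^*,0)\in\partial d_G(0,0)$ with $w^*\ne0$. Fix a unit vector $e\in W$ with $\langle w^*,e\rangle\ge\|w^*\|/2$.

For $k\ge1$ put $w_k:=2^{-k}e$ and $r_k:=2^{-k-2}$. The balls $B[w_k,r_k]$ are disjoint. Let $\chi_k:W\to[0,1]$ be $(2/r_k)$-Lipschitzian, equal to $1$ on $B[w_k,r_k/2]$ and to $0$ outside $B(w_k,r_k)$. Set
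$$g(w):=\sum_k2^{-k}\chi_k(w)\Phi(w-w_k),$$
and let $E$ be the graph of $g$.

On $B(0,2^{-m})$ the map $g$ has Lipschitz rate at most $\lambda_m:=6\Lambda2^{-m}$. Over this ball $E$ satisfies (1) with $\varepsilon=2\lambda_m$. Hence $E$ is intrinsically approximately convex at $(0,0)$.

Near $(w_k,0)$, the set $E$ is the image of $G$ under $(w,y)\mapsto(w+w_k,2^{-k}y)$. By Lemma 7.3,
$$(w^*,0)\in N^m(E,(w_k,0))\qquad\forall k .$$
For large $k$ and small $s>0$, the secant from $(w_k,0)$ to $(w_k+se,g(w_k+se))$ has norm $s$, and $(w^*,0)$ takes on it a value at least $s\|w^*\|/2$. So (a) fails.

If (b) held, a positive multiple of $(w^*,0)$ would belong to $\partial d_E(0,0)$. Testing it on the secants to $(se,g(se))$ contradicts Proposition 2.2. So (b) fails.

Finally, $\|y-\Phi(w)\|$ majorizes $d_G$ and vanishes on $G$. By (A6) and (A2), $0\in\partial(f\circ H)(0,0)$, where
$$f(w,y):=\|y\|-\langle w^*,w\rangle,\qquad H(w,y):=(w,y-\Phi(w)).$$
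The function $f$ is convex and $0\notin\partial f(0,0)$. So (c) fails. $\square$

**Definition 3.3.** A *descent map* of $f$ at $\bar x\in X$ is a Lipschitzian map $\Phi:Z\times\mathbb R\to X$, with $Z\in\mathcal X$ and $\Phi(0,f(\bar x))=\bar x$, such that:

(D1) $f(\Phi(z,r))\le r$ for all $(z,r)$ near $(0,f(\bar x))$;

(D2) for every $\rho>0$, each $x$ close enough to $\bar x$ lies in the closure of $\{\Phi(z,f(x)):\|z\|\le\rho\}$.

We denote by $\partial^\sharp f(\bar x)$ the set of $x^*$ such that $f-x^*$ has no descent map at $\bar x$.

**Proposition 3.4.** (a) *One has $\partial_S\subset\partial^\sharp$.*

(b) *If $\partial$ has no horizontal normals, then $\partial\subset\partial^\sharp$.*

**Proof.** Let $\Phi$ be a descent map of $f$ at $\bar x$, with rate $\Lambda$. By (A2) it suffices to show that $0$ belongs neither to $\partial_Sf(\bar x)$ nor, in case (b), to $\partial f(\bar x)$.

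(a) For $x$ near $\bar x$ and small $t>0$, (D2) gives a small $z$ with $\|\Phi(z,f(x))-x\|\le t$. The point $y:=\Phi(z,f(x)-t)$ satisfies $\|y-x\|\le(\Lambda+1)t$ and $f(y)\le f(x)-t$. Thus $|\nabla f|\ge1/(\Lambda+1)$ near $\bar x$.

(b) Let $G$ be the graph of $\Phi$ and let $a:=(0,f(\bar x),\bar x)$. The function $(z,r,x)\mapsto r-f(x)$ has some Lipschitz rate $M$ and is nonnegative on $G$ near $a$. Hence
$$F(z,r,x):=r+Md_G(z,r,x)\ge f(x)$$
near $a$, with equality at $a$.

Given $x_n\to\bar x$ and $\alpha_n\to0_+$, (D2) provides $z_n\to0$ with $F(z_n,f(x_n),x_n)\le f(x_n)+\alpha_n$ for large $n$. If $0\in\partial f(\bar x)$, then (A5), applied to the projection onto $X$, gives $0\in\partial F(a)$. By (A2) and (A3), $(0,-1,0)\in M\partial d_G(a)$. This is a nonzero horizontal normal. $\square$

**Lemma 3.5.** *Let $E$ be closed, $\bar x\in E$ and $f:=d_E-x^*$. Suppose $\Phi$ satisfies Definition 3.3, except that (D2) is required only for $x\in E$. Then $f$ has a descent map at $\bar x$.*

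**Proof.** Put
$$\Psi((z,w),r):=\Phi(z,\,r-\|w\|+\langle x^*,w\rangle)+w .$$
It satisfies (D1) because $f(y+w)\le f(y)+\|w\|-\langle x^*,w\rangle$.

Let $x\ne\bar x$ be near $\bar x$ and let $0<\alpha\le\|x-\bar x\|$. Take $p\in E$ with $\|x-p\|\le d_E(x)+\alpha$, and a small $z$ with $\|\Phi(z,f(p))-p\|\le\alpha$. Set $w:=x-p$ and $r:=\|w\|-\langle x^*,x\rangle$. Then
$$\|w\|\le2\|x-\bar x\|,\qquad|r-f(x)|\le\alpha,\qquad\|\Psi((z,w),r)-x\|\le\alpha .$$
Since $\Psi$ is Lipschitzian and $\alpha$ is arbitrarily small, (D2) follows. $\square$

## 4. Construction of descent maps

In this section $\theta:=1/20$. The next theorem builds a descent map out of paths joining low points chosen at consecutive scales. It involves no subdifferential.

**Theorem 4.1.** *Let $f:X\to\mathbb R$ have Lipschitz rate $L>0$ and let $\bar x\in S\subset X$. Suppose there are $C,\delta>0$ and points $y(p,t)\in B[p,Ct]$, given for $p\in S\cap B(\bar x,\delta)$ and $0<t\le\delta$, with the following property. Whenever $p,p'\in S\cap B(\bar x,\delta)$ and $\|p-p'\|\le t$, the points $y(p,t)$ and $y(p',\theta t)$ are joined by a path of length at most $Ct$ on which*
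$$f\le f(p)-2Lt .$$
*Then there is a Lipschitzian map $\Phi:X^6\times\mathbb R\to X$ with $\Phi(0,f(\bar x))=\bar x$ that satisfies (D1), and satisfies (D2) for $x\in S$.*

**Proof.** *Step 1: an alphabet.* Let $Z:=X^6$. Let $(b_i)_{i\in I}$ be a maximal family in $\frac12B_Z$ with mutual distances at least $1/4$, containing $b_0=0$. We claim that a $\theta t$-separated subset of a ball of radius $t$ in $X$ has cardinality at most that of $I$.

If $\dim X=n$, comparing volumes bounds the first cardinality by $41^n$ and gives $|I|\ge64^n$. If $X$ is infinite dimensional, Riesz's lemma shows that the $b_i$ span a dense subspace of $Z$. Then $|I|$ is at least the density character of $X$, and the claim follows again.

*Step 2: a tree of curves.* Put $t_k:=\theta^k\delta/2$. We attach a point $p_\sigma\in S$ to each finite word $\sigma$ over $I$, starting with $p_\emptyset:=\bar x$. If $\sigma$ has length $k$, Step 1 allows us to choose points
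$$p_{\sigma i}\in S\cap B[p_\sigma,t_k]\quad(i\in I),\qquad p_{\sigma0}=p_\sigma,$$
such that the balls $B[p_{\sigma i},t_{k+1}]$ cover $S\cap B[p_\sigma,t_k]$. Repetitions are allowed. All these points lie in $B(\bar x,\delta)$. Set
$$y_\sigma:=y(p_\sigma,t_k),\qquad\eta_\sigma:=f(p_\sigma)-2Lt_k .$$
Then $\eta_{\sigma i}-\eta_\sigma\ge2L(1-\theta)t_k-Lt_k\ge Lt_k/2$.

Define curves $\gamma_\sigma:\mathbb R\to X$ inductively, with $\gamma_\emptyset\equiv y_\emptyset$. The curve $\gamma_{\sigma i}$ agrees with $\gamma_\sigma$ for $r\le\eta_\sigma$. On $[\eta_\sigma,\eta_{\sigma i}]$ it follows, at constant speed, the given path from $y_\sigma$ to $y_{\sigma i}$. For $r\ge\eta_{\sigma i}$ it stays at $y_{\sigma i}$.

Let $\mathcal P$ be the set of bounded curves $\gamma:\mathbb R\to X$ with Lipschitz rate $2C/L$ such that $f(\gamma(r))\le r$ for $r\ge\eta_\emptyset$. It is complete for the uniform distance. It contains each $\gamma_\sigma$, since $f\le\eta_\sigma$ on the path from $y_\sigma$ to $y_{\sigma i}$. It also contains the stopped curves
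$$\gamma_{\sigma i}^\lambda(r):=\gamma_{\sigma i}\big(\min(r,\ \eta_\sigma+\lambda(\eta_{\sigma i}-\eta_\sigma))\big),\qquad\lambda\in[0,1].$$
These satisfy
$$\gamma^0_{\sigma i}=\gamma_\sigma,\qquad\gamma^1_{\sigma i}=\gamma_{\sigma i},\qquad\|\gamma^\lambda_{\sigma i}-\gamma^\mu_{\sigma i}\|_\infty\le Ct_k|\lambda-\mu| .$$

*Step 3: mapping $Z$ to the tree.* Put $z_\emptyset:=0$ and, for $\sigma$ of length $k$,
$$z_{\sigma i}:=z_\sigma+\theta^kb_i,\qquad B_\sigma:=B[z_\sigma,\theta^k],\qquad D_{\sigma i}:=B[z_{\sigma i},2\theta^{k+1}].$$
Then $B_{\sigma i}\subset D_{\sigma i}\subset B_\sigma$, and the balls $D_{\sigma i}$ of a given generation are pairwise disjoint.

We construct maps $\Gamma_k:Z\to\mathcal P$ with Lipschitz rate $\kappa:=Ct_0/\theta$ such that $\Gamma_k\equiv\gamma_\sigma$ on $B_\sigma$ for each word $\sigma$ of length $k$. Start with $\Gamma_0\equiv\gamma_\emptyset$. Let $\Gamma_{k+1}:=\Gamma_k$ outside the balls $D_{\sigma i}$ with $\sigma$ of length $k$. On $D_{\sigma i}$ put
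$$\Gamma_{k+1}(z):=\gamma_{\sigma i}^{\lambda(z)},\qquad\lambda(z):=\min\big(1,\ 2-\theta^{-k-1}\|z-z_{\sigma i}\|\big).$$
This map equals $\gamma_{\sigma i}$ on $B_{\sigma i}$, has rate $\kappa$ on $D_{\sigma i}$, and agrees with $\Gamma_k$ on the boundary of $D_{\sigma i}$.

Suppose $z,z'$ do not lie in the same ball $D_{\sigma i}$. Cut the segment $[z,z']$ where it leaves the ball containing $z$ and where it enters the ball containing $z'$, if there are such balls. The estimates for the resulting pieces add up, so $\Gamma_{k+1}$ has rate $\kappa$ on $Z$.

Since $\|\Gamma_{k+1}(z)-\Gamma_k(z)\|_\infty\le Ct_k$, the maps converge to some $\Gamma:Z\to\mathcal P$ with rate $\kappa$. The map $\Phi(z,r):=\Gamma(z)(r)$ is Lipschitzian. It satisfies (D1) because $\eta_\emptyset<f(\bar x)$.

*Step 4: covering $S$.* Let $p\in S\cap B[\bar x,t_m]$. Starting from the word $\sigma_m$ made of $m$ zeros, add letters to obtain words $\sigma_k$ of length $k\ge m$ with $\|p-p_{\sigma_k}\|\le t_k$. Let $z$ be the common point of the balls $B_{\sigma_k}$. Then $\|z\|\le\theta^m$.

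As $f(p)\ge\eta_{\sigma_k}$, we have $\Gamma_k(z)(f(p))=y_{\sigma_k}\to p$. Hence $\Phi(z,f(p))=p$. For $p=\bar x$ we may use only zeros, which gives $z=0$. $\square$

In the first application, each term of a separable sum can cross a ridge while the other terms keep the sum low.

**Corollary 4.2.** *Let $f_1,\dots,f_N:X\to\mathbb R$ have Lipschitz rate $\ell>0$, with $|\nabla f_i|\ge2c>0$ near $\bar x_i$. If $(N-1)c\ge40\ell$, then $f(x):=\sum_if_i(x_i)$ has a descent map at $(\bar x_1,\dots,\bar x_N)$.*

**Proof.** Take $S:=X^N$, $L:=N\ell$ and $K:=3N$. By (2), choose $y(p,t)$ with coordinates $y_i\in B[p_i,Kt]$ satisfying $f_i(y_i)\le f_i(p_i)-cKt$.

Let $\|p-p'\|\le t$. Pass from $y(p,t)$ to $y(p',\theta t)$ by moving one coordinate at a time along a segment. The $i$-th coordinate stays in $B[p_i,Kt]$, so the path has length at most $2NKt$.

For the moving coordinate, $f_i\le f_i(p_i)+\ell Kt$. For each of the others, $f_i\le f_i(p_i)+\ell t-c\theta Kt$. Since $(N-1)c\theta\ge2\ell$, along the path we have
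$$f\le f(p)+Lt+\ell Kt-2\ell Kt=f(p)-2Lt .$$
Theorem 4.1 applies. $\square$

**Corollary 4.3.** *Let a closed set $E$ satisfy (1) on $E\cap B(\bar x,\delta)$, with $0<\varepsilon\le1/4$. Let $x,x'\in E\cap B(\bar x,\delta)$ and $x^*\in B_{X^*}$ satisfy*
$$\langle x^*,x'-x\rangle>200\,\varepsilon\|x^*\|\,\|x'-x\| .$$
*Then $f:=d_E-x^*$ has a descent map at $x$.*

**Proof.** Let $v:=(x'-x)/\|x'-x\|$. Choose $K\ge1/\varepsilon$ so large that
$$K\big(\theta\langle x^*,v\rangle-10\varepsilon\|x^*\|\big)\ge5 .$$
For $p\in E$ near $x$, the direction of $x'-p$ is within $\varepsilon/2$ of $v$. For small $t$, (1) therefore gives a point $y(p,t)\in E$ within $2\varepsilon Kt$ of $p+Ktv$.

Let $p'\in E$ with $\|p-p'\|\le t$, and put $q:=y(p,t)$, $q':=y(p',\theta t)$. Both points are within $2\varepsilon Kt$ of the segment $J:=p+[\theta,1]Ktv$, and $\|q-q'\|\le2Kt$.

Put $s:=1/(2K)$ and $q_0:=q$. Using (1), choose $q_{j+1}\in E$ with
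$$\|q_{j+1}-q_j-s(q'-q_j)\|\le2\varepsilon s\|q'-q_j\| .$$
Then $\|q'-q_j\|\le(1-s/2)^j\|q'-q\|$. In particular, the construction stays in $B(\bar x,\delta)$ when $p$ is close to $x$ and $t$ is small.

The polygonal path through the $q_j$ joins $q$ to $q'$ and has length at most $3\|q'-q\|\le6Kt$. On it, $d_E\le s\|q'-q\|\le t$. Its distance from $[q,q']$ is everywhere at most
$$\sum_j2\varepsilon s\|q'-q_j\|\le8\varepsilon Kt,$$
so it stays within $10\varepsilon Kt$ of $J$. Thus $x^*\ge\langle x^*,p\rangle+5t$ on the path, and $f\le f(p)-4t$ there.

Apply Theorem 4.1 at $x$, with $S=E$ and $L=2$, and then Lemma 3.5. $\square$

## 5. The coincidence property

**Theorem 5.1.** *For any subdifferential $\partial$, assertions* (a), (b), (c) *are equivalent and are implied by* (d). *If $\partial$ satisfies* (P), *all four are equivalent.*

(a) *Every closed set that is intrinsically approximately convex at a point is $\partial$-m-subconvex there.*

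(b) *$\partial$ has no horizontal normals.*

(c) *$\partial\subset\partial^\sharp$.*

(d) *$\partial\subset\partial_S$.*

**Proof.** Proposition 3.2 gives (a)⇒(b). Proposition 3.4 gives (b)⇒(c) and (d)⇒(c).

(c)⇒(a). Let (1) hold on $E\cap B(\bar x,\delta)$ with $\varepsilon\le1/4$. Let $x,x'$ be in this set and let $x^*\in\partial d_E(x)$. By (c), $d_E-x^*$ has no descent map at $x$. Corollary 4.3 yields $\langle x^*,x'-x\rangle\le200\varepsilon\|x^*\|\,\|x'-x\|$. This extends to $N^m(E,x)$ by homogeneity.

(c)⇒(d) under (P). Suppose $x^*\in\partial f(\bar x)\setminus\partial_Sf(\bar x)$. The slope of $f-x^*$ is bounded below by a positive constant near $\bar x$. For large $N$, Corollary 4.2 gives a descent map of $F(x):=\sum_{i=1}^N(f-x^*)(x_i)$ at $(\bar x,\dots,\bar x)$. But $0\in\partial F(\bar x,\dots,\bar x)$ by (A2) and (P), which contradicts (c). $\square$

The next result shows that the bound (c) is attained and that (P) is needed for (d).

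**Proposition 5.2.** *$\partial^\sharp$ is a subdifferential, hence the largest one without horizontal normals. It is not contained in $\partial_S$.*

**Proof.** Axiom (A3) is clear. For the others, subtract linear forms so that the subgradient under study is $0$, except in (A6).

(A1) Local minimizers have zero slope, so Proposition 3.4(a) applies to them. Let $f$ be convex and not minimal at $\bar x$. Some $v$ satisfies $f(x+tv)\le f(x)-t$ for $x$ near $\bar x$ and small $t\ge0$. Then $\bar x+z+(f(\bar x+z)-r)_+v$ is a descent map.

(A2) Let $\Phi$ be a descent map of $f$ with rate $\Lambda$, and let $d(\bar x)=0$, $d'(\bar x)=0$. We may assume that $d$ has rate $1/(2\Lambda)$. The map $r\mapsto r+d(\Phi(z,r))$ has an inverse $R(z,\cdot)$, and $R$ is Lipschitzian in both variables. Then $\Phi(z,R(z,r))$ is a descent map of $f+d$. The converse follows by using $-d$.

(A4) A descent map $\Phi$ of $f_1$ gives the descent map $\big(\Phi(z,r-f_2(\bar x_2+w)),\,\bar x_2+w\big)$ of the separable sum.

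(A5) The hypothesis means that, for each neighborhood $U$ of $\bar x$, one has $h(y)=\inf\{f(x):x\in U,\ Ax=y\}$ for $y$ near $A\bar x$, provided $U$ is small. Hence $A\circ\Phi$ is a descent map of $h$ whenever $\Phi$ is one of $f$.

(A6) A descent map of $f-x^*$ satisfies the hypothesis of Lemma 3.5 for $d_E-x^*$.

Finally, suppose $\Phi$ were a descent map of $-|\cdot|$ at $0$. For small $\rho$, it would not vanish on the connected set $\{\|z\|\le\rho,\ -\rho\le r<0\}$. It would have constant sign there, contrary to (D2). So $0\in\partial^\sharp(-|\cdot|)(0)$, whereas $\partial_S(-|\cdot|)(0)=\{-1,1\}$. $\square$

We now turn to the geometry of the spaces. The product rule is not used in the next theorem.

**Theorem 5.3.** *Suppose that $\partial$ has no horizontal normals.*

(a) *If $\partial$ is trustworthy, every space of $\mathcal X$ is Asplund.*

(b) *If $\partial$ is reliable, every space of $\mathcal X$ is finite dimensional.*

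**Proof.** (a) A space $X$ that is not Asplund has an equivalent rough norm [6, Thm. I.5.3]. That is, for some $c>0$,
$$\limsup_{h\to0}\frac{\|x+h\|+\|x-h\|-2\|x\|}{\|h\|}\ge4c\qquad\forall x\in X .$$
For any $x^*$, the function $-\|\cdot\|-x^*$ then has slope at least $2c$ everywhere.

Take $N$ with $(N-1)c\ge80$ and let $f(x):=-\sum_{i=1}^N\|x_i\|$. Suppose $x^*=(x_i^*)\in\partial f(x)$. By (A4) and Lemma 7.2, $\|x_i^*\|\le1$. Corollary 4.2 with $\ell=2$ gives a descent map of $f-x^*$ at $x$, contradicting Proposition 3.4(b). So $\partial f$ is empty everywhere. This contradicts trustworthiness applied to $f+(-f)$.

(b) Let $X$ be infinite dimensional. The Josefson–Nissenzweig theorem [7, Ch. XII] gives a weak* null sequence $(e_n^*)_{n\ge0}$ of unit vectors. Choose $e_n$ with $\langle e_n^*,e_n\rangle=1$ and $\|e_n\|\le2$. The function
$$q(y):=\sup_n\big(\langle e_n^*,y\rangle-2^{-n}\big)_+$$
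is convex and Lipschitzian. Since $\langle e_n^*,v\rangle\to0$, we have $q(sv)/s\to0$ as $s\to0_+$ for every $v$. Thus $\partial q(0)=\{0\}$.

For $j=0,1$ define $\Phi_j:\mathbb R\to X$ by
$$\Phi_j:=2^{1-n}e_n\quad\text{on }[2^{-n-1},2^{-n}],\qquad n\equiv j\pmod2 .$$
Interpolate affinely between these intervals, set $\Phi_j:=0$ on $]-\infty,0]$, and keep $\Phi_j$ constant to the right of $2^{-j}$. Both maps are Lipschitzian, and $q(\Phi_0(t))+q(\Phi_1(t))\ge t$ for $t\le1$.

Let $G$ be the graph of $(\Phi_0,\Phi_1)$ and let $h(t,y_0,y_1):=q(y_0)+q(y_1)-t$. For large $M$, the function $h+Md_G$ has a local minimum at $0$. Since $\partial h(0)=\{(-1,0,0)\}$, reliability gives the horizontal normal $(1,0,0)\in M\partial d_G(0)$. $\square$

**Corollary 5.4.** *A trustworthy subdifferential $\partial$ has the coincidence property if and only if it has no horizontal normals. If it also satisfies* (P), *this holds if and only if all spaces of $\mathcal X$ are Asplund and*
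$$\partial_F\subset\partial\subset\partial_S .$$

**Proof.** By Proposition 2.2, coincidence implies assertion (a) of Theorem 5.1, and so excludes horizontal normals. Conversely, if there are no horizontal normals, the spaces are Asplund by Theorem 5.3. Then Proposition 2.2 and Theorem 5.1 give coincidence. The last statement follows from Theorem 5.1 and Lemma 7.2. $\square$

**Remark 5.5.** These results concern subconvexity at a single point. If $E$ is $\partial$-metrically subconvex at all points of a relatively open subset, then $N^m=N_F$ there by Lemma 7.2, and the two notions agree on that subset.

By contrast, the limiting subdifferential is reliable on Hilbert spaces. The proofs of Theorem 5.3(b) and Proposition 3.2 then give a subset of $\ell_2$ that is $\partial_F$-m-subconvex at a point but not $\partial_L$-m-subconvex there. So [19, Prop. 2.15], read at a single point, does not hold in $\ell_2$.

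## 6. Uniqueness of the limiting subdifferential

It remains to bound $\partial$ from below. The next lemma does so without assuming that $\partial$ has a closed graph.

**Lemma 6.1.** *If $\partial$ is sundering and $1\in\partial(-|\cdot|)(0)$, then $\partial_S\subset\partial$.*

**Proof.** Let $m(s):=\min(0,-s)$. By (A2) and (A3), $0\in\partial m(0)$. Let $f$ have rate $L>0$, with $0\in\partial_Sf(0)$. It suffices to show that $0\in\partial f(0)$.

There are $a_k\to0$ and positive numbers $\varepsilon_k,r_k\to0$ such that
$$f(y)\ge f(a_k)-\varepsilon_k\|y-a_k\|\qquad\forall y\in B[a_k,r_k].$$
Let $Q\subset X\times\mathbb R^2$ consist of the points $(a_k,Lr_k,\varepsilon_k)$ and the points $(0,\tau,0)$ with $\tau\le0$. Put $\psi(w,t):=(2L\|w\|-t)_+$ and
$$F_0(y,t,a,\tau,\varepsilon):=f(y)+\psi(y-a,t)-f(a)+\min(\tau,0)+\varepsilon\|y-a\| .$$

We claim that $F_0\ge m(t-\tau)$ whenever $(a,\tau,\varepsilon)\in Q$. There are three cases.

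- If $(a,\tau,\varepsilon)=(a_k,Lr_k,\varepsilon_k)$ and $\|y-a\|\le r_k$, then $F_0\ge0$.
- For the same point of $Q$ and $\|y-a\|>r_k$, we have $F_0\ge L\|y-a\|-t\ge\tau-t$.
- If $(a,\tau,\varepsilon)=(0,\tau,0)$ with $\tau\le0$, then $F_0\ge L\|y\|-t+\tau\ge\tau-t$.

Hence, for large $K$, the function $F:=F_0+Kd_Q(a,\tau,\varepsilon)$ satisfies $F\ge m(t-\tau)$ near $0$.

Equality holds, with $t-\tau=s$, at $(0,0,0,-s,0)$ if $s\ge0$. It holds at $(a_k,Lr_k+s,a_k,Lr_k,\varepsilon_k)$ if $-Lr_k\le s<0$. As $s\to0$ we can let $k\to\infty$, so these points tend to $0$. By (A5), $0\in\partial F(0)$.

The term $\varepsilon\|y-a\|$ is circa-differentiable at $0$ with derivative $0$, and can be removed by (A2). What remains is the sum of $f(y)$, of the convex function $\psi(y-a,t)$, and of a function of $(a,\tau,\varepsilon)$ alone. Apply the sum rule and (A4), and read off the components in $y$ and $t$. We obtain $y^*\in\partial f(0)$ and $(w^*,-\lambda)\in\partial\psi(0,0)$ with
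$$y^*+w^*=0,\qquad\lambda=0 .$$
Every $(w^*,-\lambda)\in\partial\psi(0,0)$ satisfies $\|w^*\|\le2L\lambda$. So $y^*=0$. $\square$

**Theorem 6.2.** *Let $\partial$ be a sundering subdifferential on $\mathcal X$ satisfying* (P). *The following assertions are equivalent.*

(a) *$\partial$ has the coincidence property.*

(b) *$\partial$ has no horizontal normals.*

(c) *For every closed set $E$, the graph of $N^m(E,\cdot)$ is norm closed.*

(d) *Critical points are invariant under bi-Lipschitz changes of variables, in the sense of Proposition 3.2*(c).

(e) *All spaces of $\mathcal X$ are finite dimensional, and $\partial f=\partial_Lf$ for every locally Lipschitzian function $f$.*

**Proof.** Each of (a), (c), (d) implies (b), by Corollary 5.4 and Proposition 3.2.

Assume (b). The spaces are finite dimensional by Theorem 5.3(b), and $\partial\subset\partial_S=\partial_L$ by Theorem 5.1. The sum rule applied to $-|\cdot|+|\cdot|$ shows that $\partial(-|\cdot|)(0)$ is nonempty. This set is contained in $\{-1,1\}$ and is symmetric by (A3), so it contains $1$. Lemma 6.1 now gives (e).

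Assume (e). Corollary 5.4 gives (a). The cone $N^m$ is the limiting normal cone $N_L$, whose graph is closed [20]; this gives (c). A bi-Lipschitz change of variables alters slopes by bounded factors, and $\partial_L=\partial_S$; this gives (d). $\square$

For normal cones in finite dimensions, the sum rule is not needed.

**Corollary 6.3.** *Let $\partial$ be a subdifferential on the finite dimensional spaces, satisfying* (P). *If $N^m(E,\cdot)$ has a closed graph for every closed set $E$, then $N^m=N_L$. Consequently, if $\partial$ is extended to lower semicontinuous functions by*
$$\partial f(x)=\{x^*:(x^*,-1)\in N^m(\operatorname{epi}f,(x,f(x)))\},$$
*this extension is the limiting subdifferential.*

**Proof.** Proposition 3.2 and Theorem 5.1 give $\partial d_E\subset\partial_Ld_E$, hence $N^m\subset N_L$. Lemma 7.2 gives $N_F\subset N^m$, and closedness gives $N_L\subset N^m$. $\square$

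By [19, Prop. 6.6], the displayed formula holds for every normally consistent subdifferential in Penot's sense.

## 7. Appendix: subdifferentials

Let $\mathcal X$ be a class of nonzero Banach spaces containing $\mathbb R$ and stable under finite products and isomorphisms. A function $d$ is *circa-differentiable* (strictly differentiable) at $\bar x$ if the Lipschitz rate of $d-d'(\bar x)$ on $B(\bar x,r)$ tends to $0$ with $r$.

**Definition 7.1.** A *subdifferential* on $\mathcal X$ assigns a set $\partial f(\bar x)\subset X^*$ to each germ of a Lipschitzian function $f$ at a point $\bar x\in X\in\mathcal X$, subject to the following rules.

(A1) One has $0\in\partial f(\bar x)$ if $\bar x$ is a local minimizer. For convex $f$, $\partial f$ is the subdifferential of convex analysis.

(A2) One has $\partial(f+d)(\bar x)=\partial f(\bar x)+d'(\bar x)$ if $d$ is circa-differentiable at $\bar x$.

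(A3) One has $\partial(\lambda f\circ g)(\bar x)=\lambda\,\partial f(g(\bar x))\circ g'(\bar x)$ for $\lambda>0$ and every affine isomorphism $g$.

(A4) If $f(x_1,x_2)=f_1(x_1)+f_2(x_2)$, then $\partial f(\bar x_1,\bar x_2)\subset\partial f_1(\bar x_1)\times\partial f_2(\bar x_2)$.

(A5) Let $A:X\to Y$ be a continuous linear surjection, and let $h\circ A\le f$ near $\bar x$, with equality at $\bar x$. Suppose that for all sequences $y_n\to A\bar x$ and $\alpha_n\to0_+$ there are $x_n\to\bar x$ with $Ax_n=y_n$ and $f(x_n)\le h(y_n)+\alpha_n$ for large $n$. Then $A^{\intercal}\partial h(A\bar x)\subset\partial f(\bar x)$.

(A6) If $\bar x\in E$, $E$ is closed and, near $\bar x$, one has $f\ge d_E$ with $f=0$ on $E$, then $\partial d_E(\bar x)\subset\partial f(\bar x)$.

These rules are special cases of (S1)–(S3), (S5) and (S6) in [19, Def. 6.1]. The *product rule* (P) is equality in (A4).

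The Fréchet subdifferential $\partial_F$ and the Clarke subdifferential $\partial_C$ satisfy (A1)–(A6) and (P) on all Banach spaces, and $\partial_L$ does so on Asplund spaces; see [3], [15], [17], [18].

For locally Lipschitzian $f$ and $g$, we use the terminology of [19]. The subdifferential $\partial$ is:

- *sundering* if the exact sum rule $\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$ always holds;
- *reliable* if $0\in\partial f(x)+\partial g(x)$ at every local minimizer $x$ of $f+g$;
- *trustworthy* if, at every such minimizer, there are $x_n,y_n\to x$, $x_n^*\in\partial f(x_n)$ and $y_n^*\in\partial g(y_n)$ with $\|x_n^*+y_n^*\|\to0$.

Each property implies the next.

**Lemma 7.2.** *One has $\partial_F\subset\partial\subset\partial_C$.*

**Proof.** Let $x^*\in\partial_Ff(0)$. There is a bounded nondecreasing function $\omega\ge0$, with $\omega(0_+)=0$, such that
$$f(x)-f(0)-\langle x^*,x\rangle\ge-\omega(\|x\|)\|x\| .$$
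The function $d(x):=\int_0^{2\|x\|}\omega$ is circa-differentiable at $0$ with derivative $0$, and $f-x^*+d$ has a minimum at $0$. So $x^*\in\partial f(0)$ by (A1) and (A2).

Now let $x^*\in\partial f(0)$, $v\in X$ and $a>f^\circ(0;v)$. For large $M$,
$$f(y+tv)\le f(y)+\max(at,-Mt)$$
near $(0,0)$, with equality for $t=0$. Apply (A5) with $A(y,t):=y+tv$, then (A4) and (A1). This gives $\langle x^*,v\rangle\in[-M,a]$. Hence $x^*\in\partial_Cf(0)$. $\square$

**Lemma 7.3.** *For an affine isomorphism $g$, one has $N^m(E,x)=N^m(g(E),g(x))\circ g'(x)$.*

**Proof.** For some $\lambda>0$, the function $\lambda d_{g(E)}\circ g$ majorizes $d_E$ and vanishes on $E$. Axioms (A6) and (A3) give one inclusion. The other follows by using $g^{-1}$. $\square$

## 8. Conclusion

Corollary 5.4 answers the first question of [19] for metric subconvexity and m-subconvexity, for every trustworthy subdifferential. For almost consistent subdifferentials, m-subconvexity is equivalent to subconvexity by [19, Prop. 2.6], so the answer then covers all three notions. Proposition 3.2 bears on the second question of [19]: any horizontal normal produces a counterexample to the implication from metric subconvexity to m-subconvexity.

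We leave two questions open.

(1) Can (P) be omitted from Theorem 6.2? Proposition 5.2 shows that it is needed in Theorem 5.1, but we do not know whether $\partial^\sharp$ is sundering.

(2) Without a consistency assumption, do the axioms and closedness of the graph determine the normal cone $\partial\iota_E$ of an arbitrary closed set?
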